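\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\phi}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}
\title{FedFA Revisited: The Exact Stationarity Error of Feature Anchors with Classifier Calibration, and How to Remove It}
\author{Claude}
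\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature anchors help clients with heterogeneous data to train in a common feature space. The FedFA method of Zhou, Zhang and Tsang uses them both to align features and to calibrate classifiers. Its non-convex convergence theorem, however, applies only above a fixed error level, and the proof leaves out the calibration step. We analyze the complete recursion, with stale mini-batch anchors, any anchor weight and no bounded-gradient assumption. Feature alignment alone converges to any accuracy with linear speedup. Calibration leaves a residual gradient norm, whose worst-case value for small steps and vanishing anchor noise is $\kappa(\rho)L_2D$. Here $L_2$ is the Lipschitz constant of the class features, $D$ is the size of the anchor gradient of the calibration loss, $\rho$ is a normalized ratio of the anchor and model learning rates, and $\kappa(\rho)$ equals $\sqrt\rho/2$ for $\rho\le1$ and $\rho/(1+\rho)$ for $\rho\ge1$. The constant is sharp for every $\rho$ on cross-entropy problems with six samples, where features and classifier rotate forever. Finally, one server-side correction removes the residual and attains the rate known for a fixed objective.
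\end{abstract}

\section{Introduction}

In federated learning \cite{fedavg}, clients train a shared model on data that they keep to themselves. When their data differ, their feature extractors and classifiers drift apart. A popular remedy is to share one reference feature per class, called an anchor or prototype \cite{fedproto,fedfm,fednh}. FedFA \cite{fedfa} pulls each feature towards its anchor, trains the classifier on the anchors after each mini-batch, and re-estimates the anchors in each round.

The convergence theorem of FedFA \cite[Theorem 3]{fedfa} bounds the average squared gradient norm by $\epsilon$ under a condition on the anchor weight $\mu$. Rearranged, that condition reads
\[
\epsilon>L_1\sigma^2+L_1^2G^2+\mu L_2^2G^2,
\]
where $L_1$ is a smoothness constant, $L_2$ a Lipschitz constant, $\sigma^2$ the gradient variance and $G$ a gradient bound. No choice of step size or number of rounds lowers this level. Moreover, the proof treats the anchors as exact class means of the global model, and it does not include calibration. For that idealized recursion, the analysis of FedFM \cite{fedfm} already gives convergence to a stationary point. We know of no analysis of the recursion with estimated anchors and calibration.

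Calibration changes the answer. The classifier descends a loss that depends on the anchors, and the anchors follow the extractor, but the extractor ignores that loss. The recursion is therefore not a gradient method. We determine how far from stationarity it can remain, and we make the following contributions.
\begin{itemize}
\item Without calibration, we remove the restriction on $\epsilon$ and $\mu$ and the gradient bound. The rate has linear speedup, even though the anchors are replaced in each round by estimates whose variance does not vanish (Theorem \ref{thm:align}).
\item For FedFA with calibration, we bound the gradient norm by $\kappa(\rho)L_2D$ plus optimization and noise terms (Theorem \ref{thm:main}). This is our main result. It gives the anchor learning rate that suffices for any prescribed accuracy.
\item We show that $\kappa(\rho)$ cannot be lowered for any $\rho$ (Theorem \ref{thm:cycle}). In particular, FedFA with full anchor replacement can fail to converge for arbitrarily small steps and no noise.
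\item We give a correction, FedFA+, which converges to joint stationarity in the model and the anchors with no extra work for the clients (Theorem \ref{thm:plus}).
\end{itemize}

Section \ref{sec:related} discusses earlier analyses and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:motivation} gives the lower bound, Section \ref{sec:method} the upper bounds, and Section \ref{sec:conclusion} some open questions. All proofs are in the Appendix.

\begin{table}[t]
\centering NOMENCLATURE LIST\\[4pt]
\begin{tabular}{ll|ll}
\toprule
$\w=\{\bt,\bp\}$ & Extractor and classifier & $\A$, $\M(\bt)$ & Anchors, class means\\
$\cL$ & Supervised plus anchor loss & $Q$, $\Psi$ & Calibration loss, $\cL+Q$\\
$\eta$, $\gamma$ & Local step, step per round & $\beta$, $\mu$ & Anchor learning rate, anchor weight\\
$\tau$, $T$ & Local steps, rounds & $N$, $C$ & Clients, classes\\
\bottomrule
\end{tabular}
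\end{table}

\section{Related Works}\label{sec:related}

\subsubsection{Convergence with a fixed objective}
Karimireddy et al.\ \cite{scaffold} analyze FedAvg under a growth condition on client gradients, with separate local and server steps. We use both devices and their way of bounding client drift. Cheng et al.\ \cite{cheng} use momentum to obtain the rate $\sqrt{L\Delta\sigma^2/(N\tau T)}+L\Delta/T$ for an $L$-smooth objective with initial gap $\Delta$. Its leading term matches the lower bound for general smooth problems \cite{arjevani}. Wang et al.\ \cite{wang} treat client sampling under weaker assumptions. These results do not cover moving anchors.

\subsubsection{Convergence with moving anchors}
The bound for FedProto \cite{fedproto} needs an anchor weight of order $\epsilon$. FedFM \cite{fedfm} avoids this by observing that exact class means minimize the anchor loss, which is identity (\ref{eq:var}) below. It obtains those means through a pass over the data and an extra exchange in each round, and it has no calibration. FedNH \cite{fednh} uses prototypes as the classifier and controls their effect by averaging them slowly. The idea of slowing the anchors is thus not new; we identify the sharp dependence on their speed. A recent analysis \cite{zhao} takes a bound on the prototype perturbation as an assumption.

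\subsubsection{Convergence of non-gradient dynamics}
The closest general result is that of Li and Wai \cite{liwai} on non-convex performative prediction, where the loss depends on the current model. Their bound on the squared gradient has a bias of order $s^2+s\sigma$, where the sensitivity $s$ plays the role of $L_2D$. In our setting we find the exact coefficient of $s^2$ and show that gradient noise adds no bias. Khanduri et al.\ \cite{feddro} show that local steps can make FedAvg fail on heterogeneous compositional problems. The failure found here persists with one local step and identical client losses. Our example borrows a mechanism from physics, where non-reciprocal interactions produce steady rotation along a symmetry \cite{fruchart}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Terminology}
Client $i$ holds a fraction $q_i$ of all samples, in a dataset $\mathcal D_i$. Class $c$ has frequency $\pi_c>0$, and client $i$ holds a fraction $q_{i,c}$ of that class, so $\sum_c\pi_cq_{i,c}=q_i$. The model consists of an extractor $f_{\bt}$ and a linear classifier $\bp=(\bp_c)_{c\le C}$. If $q_{i,c}>0$, let $\mathbf m_{i,c}(\bt)$ be the mean feature of class $c$ at client $i$. The global class means are $\M(\bt)=(\sum_iq_{i,c}\mathbf m_{i,c}(\bt))_{c\le C}$.

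Anchor tuples $\A=(\mathbf a_c)_{c\le C}$ carry the inner product $\sum_c\pi_c\mathbf a_c^\top\mathbf a_c'$, and $\nabla_\A$ refers to it. The losses are
\begin{gather*}
\cL_i(\w;\A)=\cL_{{\rm sup},i}(\w)+\mu\,\E_{(\mathbf x,y)\in\mathcal D_i}\|f_{\bt}(\mathbf x)-\mathbf a_y\|^2,\qquad \cL=\sum_iq_i\cL_i,\\
Q(\w;\A)=-\frac1C\sum_{c}\log\frac{\exp(\bp_c^\top\mathbf a_c)}{\sum_z\exp(\bp_z^\top\mathbf a_c)},\qquad\Psi=\cL+Q,
\end{gather*}
with $\mu>0$. We write $Q=0$ when calibration is switched off. Expanding the square around the class means gives
\begin{equation}\label{eq:var}
\cL(\w;\A)=\cL(\w;\M(\bt))+\mu\|\A-\M(\bt)\|^2 .
\end{equation}

\subsection{Federated learning with feature anchors}
As in the theorem of \cite{fedfa}, all clients participate. In round $t$, client $i$ starts from $\w_i^{t,0}=\w^t$. For $k=0,\dots,\tau-1$ it draws a mini-batch. At $\w_i^{t,k}$ it computes a stochastic gradient $\mathbf g_i^{t,k}$ of $\cL_i(\cdot\,;\A^t)$ and a mean feature $\mathbf h_{i,c}^{t,k}$ for each class that it holds. It then takes an alignment step and a calibration step:
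\begin{equation}\label{eq:local}
\w_i^{t,k+1/2}=\w_i^{t,k}-\eta\mathbf g_i^{t,k},\qquad
\w_i^{t,k+1}=\w_i^{t,k+1/2}-\eta\nabla_\w Q(\w_i^{t,k+1/2};\A^t).
\end{equation}
Fix $\gamma\ge\eta\tau$, $\beta\in(0,1]$ and weights $\lambda_k\ge0$ with sum one. The server computes
\begin{gather}
\w^{t+1}=\w^t+\frac{\gamma}{\eta\tau}\sum_iq_i(\w_i^{t,\tau}-\w^t),\qquad
\bH^t=\Big(\sum_{i,k}q_{i,c}\lambda_k\mathbf h_{i,c}^{t,k}\Big)_{c\le C},\label{eq:server}\\
\A^{t+1}=(1-\beta)\A^t+\beta\bH^t.\label{eq:anchor}
\end{gather}
The method of \cite{fedfa} has $\gamma=\eta\tau$, $\beta=1$, and weights $\lambda_k$ supported on the last two local epochs. We make one convention explicit. Since a client may lack a class, we aggregate features by class counts, as in \cite{fedfm}. This agrees with the weights of \cite{fedfa}, normalized over the holders of a class, when those holders have it in equal proportions.

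For a random sequence $X_t$, let $\rms X=(\frac1T\sum_{t<T}\E\|X_t\|^2)^{1/2}$. The central quantities are
\[
\G_t=\nabla_\w\Psi(\w^t;\A^t),\qquad D=\rms{\nabla_\A Q(\w^t;\A^t)},\qquad \rho=\frac{\beta}{2\mu L_2^2\gamma},
\]
where $L_2$ comes from Assumption \ref{as:lip}, and
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\begin{cases}\sqrt\rho/2,&\rho\le1,\\ \rho/(1+\rho),&\rho\ge1,\end{cases}\qquad\kappa(\infty)=1 .
\end{equation}

\subsection{Assumptions}
Let $\mathcal W$ be an open convex set containing all local and global models. Let $\mathcal A$ be a convex set containing all $\A^t$ and all tuples of features produced by extractors in $\mathcal W$. Both may be the whole space. We suppose that $\Psi$ is bounded below on $\mathcal W\times\mathcal A$ and that the following hold there.

\begin{assumption}\label{as:smooth}
(Smoothness) Each $\cL_i(\cdot\,;\A)$ has an $L_1$-Lipschitz gradient.
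\end{assumption}
\begin{assumption}\label{as:noise}
(Mini-batch noise) Given the past, the clients sample independently. The estimates $\mathbf g_i^{t,k}$ and $\mathbf h_{i,c}^{t,k}$ are conditionally unbiased for $\nabla_\w\cL_i(\w_i^{t,k};\A^t)$ and $\mathbf m_{i,c}(\bt_i^{t,k})$, with variances at most $\sigma^2$ and $\sigma_h^2$. They may be correlated with each other.
\end{assumption}
\begin{assumption}\label{as:growth}
(Gradient growth) $\sum_iq_i\|\nabla_\w\cL_i\|^2\le\zeta^2+2\|\nabla_\w\Psi\|^2$.
\end{assumption}
\begin{assumption}\label{as:lip}
(Lipschitz class features) Each $\mathbf m_{i,c}$ is differentiable and $L_2$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:cal}
(Smooth calibration) Between $(\w,\A)$ and $(\w',\A')$, each of $\nabla_\w Q$ and $L_2\nabla_\A Q$ changes by at most $L_3(\|\w-\w'\|+\|\A-\A'\|/L_2)$. For each value $P$ of $\nabla_\A Q$, the function $\langle P,\M(\cdot)\rangle$ has an $L_3$-Lipschitz gradient.
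\end{assumption}

The gradient bound of \cite{fedfa} implies Assumption \ref{as:growth} with $\zeta=G$. The condition on $\mathbf h_{i,c}^{t,k}$ and Assumption \ref{as:cal} concern the two steps that its proof idealizes or omits. For $Q=0$ one can take $L_3=0$.

We allow proper subsets because the cross-entropy of a two-part model is rarely globally smooth. Suitable sets exist in advance if the features and their first two derivatives are bounded, $\gamma=\eta\tau$, and the supervised loss is cross-entropy with classifier weight decay $\lambda_{\rm wd}>0$. Indeed, a cross-entropy gradient $g$ in $\bp$ satisfies $-\langle\bp,g\rangle\le\log C$ and $\|g\|^2\le2h^2$, where $h$ bounds features and anchors. So (\ref{eq:local}) maps $\|\bp\|^2$ to at most $(1-\eta\lambda_{\rm wd})\|\bp\|^2+4\eta\log C+4\eta^2h^2$, which keeps $\bp$ bounded uniformly in small $\eta$.

\section{Motivation: Rotating Features and Classifiers}\label{sec:motivation}

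\subsection{Informal demonstration}
The following calculation explains (\ref{eq:kappa}) and is not used in the proofs. Suppose that the extractor can only rotate the features, and that the class means move a distance $l\le L_2$ per unit of $\bt$. When the classifier is balanced, the supervised and calibration torques on it cancel. The extractor feels only the first of them, as a force of size up to $lD$. If it moves at speed $\omega$, the anchors lag by $l\omega\gamma/\beta$ and pull it back. Hence $\omega=lD-2\mu l^2\omega\gamma/\beta$, and
\[
\max_{l\le L_2}\ \frac{lD}{1+2\mu l^2\gamma/\beta}=\kappa(\rho)L_2D .
\]

\subsection{Theoretical demonstration}
\begin{theorem}\label{thm:cycle}
(Persistent rotation. See proof in Appendix \ref{app:cycle}.) There is an absolute constant $c_1>0$ with the following property. Fix $\mu,L_2,\delta>0$, $\tau$, $(\lambda_k)$, $\rho_0\in(0,\infty]$ and $0<D_0\le c_1\sqrt\mu$; if $\rho_0=\infty$, any $D_0>0$ is allowed. There is a cross-entropy problem with two clients, two classes and six samples that satisfies Assumptions \ref{as:smooth}--\ref{as:cal} with $\sigma=\sigma_h=0$, such that:

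(a) Whenever $\gamma=\eta\tau$ and $|1/\rho-1/\rho_0|$ are small enough, some initial point in a fixed bounded set gives, for all $t\ge0$,
\[
\big|\,\|\nabla_\A Q(\w^t;\A^t)\|-D_0\big|\le\delta D_0,\qquad
\|\G_t\|\ge\|\nabla_{\bt}\cL(\w^t;\A^t)\|\ge(1-\delta)\kappa(\rho_0)L_2D_0 .
\]

(b) $\inf_\w\|\nabla_\w\Psi(\w;\M(\bt))\|>0$, where the gradient is taken with the anchors held fixed.
\end{theorem}

The case $\rho_0=\infty$ includes $\beta=1$ with small steps. Since (a) bounds the gradient of $\cL$ itself, the conclusion of \cite[Theorem 3]{fedfa} cannot be extended to all $\epsilon>0$ when calibration is present.

\begin{observation}
(No resting point) By (b), there may be no model that is even approximately stationary with anchors equal to its class means. A method that always converges must let the anchors differ from the class means.
\end{observation}

\section{Convergent Federated Learning with Feature Anchors}\label{sec:method}

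\subsection{Proposed Method: FedFA+}
One response is to lower $\beta$, so that the anchors lag. The other is to let the anchors respond to the calibration loss. FedFA+ keeps (\ref{eq:local}) and (\ref{eq:server}) and replaces (\ref{eq:anchor}) by
\begin{equation}\label{eq:plus}
\A^{t+1}=(1-\beta)\A^t+\beta\Big(\bH^t-\frac1{2\mu}\nabla_\A Q(\w^t;\A^t)\Big),\qquad\beta=2\mu L_2^2\gamma .
\end{equation}
We analyze both responses.

\subsection{Non-convex Convergence Analysis}
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Put $L=\max\{L_1,L_3,2\mu L_2^2\}$. All results of this subsection suppose Assumptions \ref{as:smooth}--\ref{as:cal} and $\gamma L\le c_0$, for a small absolute constant $c_0$. Define
\begin{gather*}
\sigma_g^2=\frac{\sigma^2}{\tau}\sum_iq_i^2,\qquad
\sigma_a^2=\frac{L^2\sigma_h^2}{L_2^2}\sum_k\lambda_k^2\sum_{i,c}\pi_cq_{i,c}^2,\qquad
u=\eta\tau L\Big(\zeta+\frac{\sigma}{\sqrt\tau}\Big),\\
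\Delta=\max\{\Psi(\w^0;\A^0),\Psi(\w^0;\M(\bt^0))\}-\inf\Psi,\qquad R_0=\frac L{L_2}\|\A^0-\M(\bt^0)\|,\\
\mathcal E=\frac{\Delta}{\gamma T}+\gamma L(\sigma_g^2+\sigma_a^2)+u^2 .
\end{gather*}

\begin{lemma}\label{lem:round}
(One-round deviation. See proof in Appendix \ref{app:round}.) Under either anchor rule,
\[
\w^{t+1}=\w^t-\gamma(\G_t+\bb_t+\bx_t),\qquad\bH^t=\M(\bt^t)+\bd_t+\be_t,
\]
where $\M(\bt^t)+\bd_t\in\mathcal A$, the terms $\bx_t$ and $\be_t$ have mean zero given the start of round $t$, and
\[
\rms\bx\le\sigma_g,\qquad\tfrac L{L_2}\rms\be\le\sigma_a,\qquad\rms\bb+\tfrac L{L_2}\rms\bd\lesssim u+\gamma L\rms\G .
\]
\end{lemma}

We first switch calibration off and measure the gradient at the exact class means, as the proof in \cite{fedfa} does.

\begin{theorem}\label{thm:align}
(Feature alignment alone. See proof in Appendix \ref{app:align}.) If $Q=0$ and $\beta=1$, then for every $\mu>0$,
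\[
\frac1T\sum_{t<T}\E\|\nabla_\w\cL(\w^t;\M(\bt^t))\|^2\lesssim\mathcal E+\frac{R_0^2}{T}.
\]
\end{theorem}

The anchor variance enters only through $\gamma L\sigma_a^2$. So the data pass and extra exchange of \cite{fedfm} are not needed for convergence. We now restore calibration.

\begin{theorem}\label{thm:main}
(Sharp convergence bound for FedFA. See proof in Appendix \ref{app:main}.) For every $\mu>0$ and $\beta\in(0,1]$, the recursion (\ref{eq:local})--(\ref{eq:anchor}) satisfies
\[
\Big(\frac1T\sum_{t<T}\E\|\nabla_\w\Psi(\w^t;\A^t)\|^2\Big)^{1/2}\le\big(1+O(\sqrt{\gamma L})\big)\,\kappa(\rho)L_2D+O(\sqrt{\mathcal E'}),
\]
where $\mathcal E'=\mathcal E+\min\{\beta,(\gamma L)^{2/3}\}\sigma_g^2+\beta\sigma_a^2+R_0^2/(\beta T)$.
\end{theorem}

Let $T\to\infty$, and then let $\gamma$ and $\beta\sigma_a^2$ tend to zero. Only $\kappa(\rho)L_2D$ remains, and by Theorem \ref{thm:cycle} no smaller coefficient is valid at any $\rho$. Also,
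\begin{equation}\label{eq:floor}
\kappa(\rho)^2L_2^2D^2\le\frac{\beta D^2}{8\mu\gamma},\qquad\text{with equality if }\rho\le1 .
\end{equation}
Thus, in this limit and for $\epsilon\le L_2^2D^2/4$, the anchor rate $\beta=8\mu\gamma\epsilon/D^2$ guarantees squared error $\epsilon$, and the constant $8$ cannot be increased.

\begin{theorem}\label{thm:plus}
(Convergence of FedFA+. See proof in Appendix \ref{app:plus}.) For every $\mu>0$, rule (\ref{eq:plus}) gives
\[
\frac1T\sum_{t<T}\E\big[\|\nabla_\w\Psi(\w^t;\A^t)\|^2+L_2^2\|\nabla_\A\Psi(\w^t;\A^t)\|^2\big]\lesssim\mathcal E .
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
(Round complexity. See proof in Appendix \ref{app:plus}.) Let $\A^0=\M(\bt^0)$ and $\epsilon>0$. For a suitable $\gamma=\eta\tau$, the average squared gradients in Theorems \ref{thm:align}--\ref{thm:plus} are at most $\epsilon$ after
\[
O\Big(L\Delta\Big[\frac{\sigma_g^2+\sigma_a^2}{\epsilon^2}+\frac{\zeta+\sigma/\sqrt\tau}{\epsilon^{3/2}}+\frac1\epsilon\Big]\Big)
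\]
rounds. In Theorem \ref{thm:main} we take $\beta\le\min\{2\mu L_2^2\gamma,\ \mu\gamma\epsilon/\bar D^2\}$, where $\bar D$ bounds $\|\nabla_\A Q\|$. If $\gamma>\eta\tau$ is allowed, the middle term can be dropped.
\end{corollary}

Suppose that the clients have equal sizes, each class is spread evenly over $N'$ clients, and the $\lambda_k$ are uniform on a fixed fraction of the steps. Then $\sigma_g^2$ scales as $1/(N\tau)$ and $\sigma_a^2$ as $1/(N'\tau)$. This is linear speedup, and with a server step the rate has the same form as the fixed-objective rate of \cite{cheng}.

The problem in Theorem \ref{thm:cycle} is not linearly separable. For separable features, $\beta/\gamma$ need not shrink with $\epsilon$. This is one precise form of the virtuous cycle described in \cite{fedfa}.

\begin{corollary}\label{cor:sep}
(Separable features. See proof in Appendix \ref{app:plus}.) Let the supervised loss be cross-entropy. Suppose that, almost surely, in each round $t<T$ we have $\|\bp^t\|\le R$ and a classifier $\mathbf v$ of unit norm with $(\mathbf v_y-\mathbf v_c)^\top\mathbf h\ge m>0$ for all $c\ne y$, whenever $\mathbf h$ is $\mathbf a_y^t$ or the feature of a class-$y$ sample under $\bt^t$. If $\beta\le\mu\gamma m^2\min_c\pi_c/(4R^2)$, then FedFA satisfies $\rms\G^2\lesssim\mathcal E'$.
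\end{corollary}

\subsection{Computational Overhead of FedFA+}
The $c$-th entry of $\nabla_\A Q$ is $(\sum_zp_z(\mathbf a_c)\bp_z-\bp_c)/(C\pi_c)$, where $p_z$ is the softmax output. The server already holds the classifier, the anchors and the class frequencies. So (\ref{eq:plus}) costs it about as much as one calibration step per round. The clients' computation and messages are unchanged.

\section{Conclusion and Future Works}\label{sec:conclusion}
The two uses of anchors in FedFA behave differently. Alignment converges for every anchor weight, even with stale and noisy anchors. Calibration can sustain a rotation, with worst-case gradient norm $\kappa(\rho)L_2D$. Slower anchors reduce this error, and passing the calibration gradient to the anchors removes it.

Our sharpness claim concerns the term $\kappa(\rho)L_2D$ only. We have not shown that the terms of $\mathcal E'$ are optimal. Client sampling is not covered, and the effect of FedFA+ on test accuracy remains to be measured.

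\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{fedproto} Y. Tan et al., ``FedProto: Federated prototype learning across heterogeneous clients,'' in \emph{Proc. AAAI}, 2022.
\bibitem{fedfm} R. Ye, Z. Ni, C. Xu, J. Wang, S. Chen, and Y. C. Eldar, ``FedFM: Anchor-based feature matching for data heterogeneity in federated learning,'' arXiv:2210.07615.
\bibitem{fednh} Y. Dai et al., ``Tackling data heterogeneity in federated learning with class prototypes,'' arXiv:2212.02758.
\bibitem{fedfa} T. Zhou, J. Zhang, and D. H. K. Tsang, ``FedFA: Federated learning with feature anchors to align features and classifiers for heterogeneous data,'' \emph{IEEE Trans. Mobile Comput.}, doi:10.1109/TMC.2023.3325366, arXiv:2211.09299.
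\bibitem{scaffold} S. P. Karimireddy et al., ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan, ``Momentum benefits non-IID federated learning simply and provably,'' in \emph{Proc. ICLR}, 2024.
\bibitem{arjevani} Y. Arjevani et al., ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239.
\bibitem{zhao} X. Zhao et al., ``Decouple, purify and unite: Semantic-structural prototype learning for federated medical segmentation,'' arXiv:2610.04700.
\bibitem{liwai} Q. Li and H.-T. Wai, ``Stochastic optimization schemes for performative prediction with nonconvex loss,'' arXiv:2405.17922.
\bibitem{feddro} P. Khanduri et al., ``FedDRO: Federated compositional optimization for distributionally robust learning,'' arXiv:2311.12652.
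\bibitem{fruchart} M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli, ``Non-reciprocal phase transitions,'' \emph{Nature}, vol. 592, 2021.
\end{thebibliography}

\appendix

\subsection{Basic Estimates and Proof of Lemma \ref{lem:round}}\label{app:round}
Put $\alpha=\gamma L$ and $\Lambda=2\mu L_2^2\le L$, so that $\rho=\beta/(\gamma\Lambda)$. In the proofs of Lemma \ref{lem:round} and Theorems \ref{thm:align}--\ref{thm:plus} we divide the anchor norm by $L_2$. This makes $\M$ 1-Lipschitz, replaces $\mu$ by $\Lambda/2$ in (\ref{eq:var}), and multiplies the norms of anchor gradients by $L_2$.

Let $J(\w)$ be the Jacobian of $\w\mapsto\M(\bt)$, so $\|J\|\le1$, and let $J_t=J(\w^t)$. By (\ref{eq:var}),
\begin{equation}\label{eq:grad}
\nabla_\w\cL(\w;\A)-\nabla_\w\cL(\w;\A')=-\Lambda J(\w)^*(\A-\A'),\qquad
\nabla_\A\Psi=\Lambda(\A-\M(\bt))+\nabla_\A Q .
\end{equation}
Hence both partial gradients of $\Psi$ are $2L$-Lipschitz in each argument. Integration along a segment gives
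\begin{equation}\label{eq:descent}
\Psi(\w';\A')-\Psi(\w;\A)\le\langle\nabla_\w\Psi,\w'-\w\rangle+\langle\nabla_\A\Psi,\A'-\A\rangle+2L\big(\|\w'-\w\|^2+\|\A'-\A\|^2\big),
\end{equation}
with gradients at $(\w,\A)$. We write $\ip\cdot\cdot$ for the inner product of the norm $\rms\cdot$, and set
\[
\M_t=\M(\bt^t),\qquad g=\rms\G,\qquad x=\rms{\w^{t+1}-\w^t}/\gamma .
\]
All second moments are finite, by induction, because the gradients are Lipschitz and the noise has finite variance.

\begin{proof}[Proof of Lemma \ref{lem:round}]
Fix $t$ and suppress $\A^t$. Let $\Psi_i=\cL_i+Q$ and $|X|^2=\sum_iq_i\E\|X_i\|^2$. Put
\[
h=\zeta+(\E\|\G_t\|^2)^{1/2},\qquad U=\max_{k\le\tau}|\w_i^{t,k}-\w^t| .
\]
Assumption \ref{as:growth} gives $|\nabla\cL_i(\w^t)|\le\sqrt2h$. Since $\nabla Q(\w^t)=\G_t-\sum_iq_i\nabla\cL_i(\w^t)$, we get $|\nabla\Psi_i(\w^t)|\le4h$. A local step equals $-\eta(\nabla\Psi_i(\w^t)+\bb_i^k+\bx_i^k)$, where
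\begin{align*}
\bx_i^k&=\mathbf g_i^{t,k}-\nabla\cL_i(\w_i^{t,k}),\\
\bb_i^k&=\nabla\Psi_i(\w_i^{t,k})-\nabla\Psi_i(\w^t)+\nabla Q(\w_i^{t,k+1/2})-\nabla Q(\w_i^{t,k}).
\end{align*}
As $|\mathbf g_i^{t,k}|\le2h+LU+\sigma$, we have $|\bb_i^k|\le3LU+\eta L(2h+\sigma)$. The $\bx_i^k$ are orthogonal in mean square, so
\[
U\le\eta\tau\big(4h+3LU+\eta L(2h+\sigma)\big)+\eta\sqrt\tau\sigma .
\]
For $\eta\tau L\le1/6$, it follows that $LU+\max_k|\bb_i^k|\lesssim\eta\tau L(h+\sigma/\sqrt\tau)$.

Let $\bb_t$ and $\bx_t$ be the averages of $\bb_i^k$ and $\bx_i^k$ with weights $q_i/\tau$. Define $\M_t+\bd_t\in\mathcal A$ by replacing each $\mathbf h_{i,c}^{t,k}$ in $\bH^t$ with $\mathbf m_{i,c}(\bt_i^{t,k})$, and let $\be_t$ be the rest of $\bH^t$. By Jensen's inequality,
\[
\E\|\bd_t\|^2\le\sum_{i,c,k}\pi_cq_{i,c}\lambda_k\E\|\bt_i^{t,k}-\bt^t\|^2\le U^2 .
\]
Both $\bx_t$ and $\be_t$ are sums over $(i,k)$ of conditionally centered, mutually orthogonal terms. Adding their variances gives $\E\|\bx_t\|^2\le\sigma_g^2$ and $L^2\E\|\be_t\|^2\le\sigma_a^2$. Taking root mean squares over $t$ and using $\eta\tau\le\gamma$ finishes the proof.
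\end{proof}

\subsection{Proof of Theorem \ref{thm:align}}\label{app:align}
\begin{proof}
Let $Y_t=\nabla_\w\cL(\w^t;\M_t)$ and $y=\rms Y$. Sum (\ref{eq:descent}) along $(\w^t,\M_t)$, where the anchor gradient vanishes. This gives
\begin{equation}\label{eq:a1}
\ip Y{\G+\bb}\le\Delta/(\gamma T)+4\alpha x^2 .
\end{equation}
For $t\ge1$ we have $\A^t-\M_t=\be_{t-1}+\bd_{t-1}-(\M_t-\M_{t-1})$. Put $\be_{-1}=0$. By (\ref{eq:grad}) and Lemma \ref{lem:round},
\[
\G_t+\bb_t=Y_t-\Lambda J_t^*\be_{t-1}+Z_t,\qquad\rms Z\lesssim R_0/\sqrt T+u+\alpha(g+x).
\]
Taking norms and absorbing the term $\alpha(g+x)$, we get $g+x\lesssim y+s$, where $s=\sigma_g+\sigma_a+u+R_0/\sqrt T$.

The anchor noise is not small, but it is almost orthogonal to $Y$. For $t\ge1$ we have $\E\langle Y_{t-1},J_{t-1}^*\be_{t-1}\rangle=0$, so
\[
\E\langle Y_t,\Lambda J_t^*\be_{t-1}\rangle=\E\langle Y_t-Y_{t-1},\Lambda J_t^*\be_{t-1}\rangle+\E\langle Y_{t-1},\Lambda(J_t-J_{t-1})^*\be_{t-1}\rangle .
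\]
Here $\|Y_t-Y_{t-1}\|\le4L\|\w^t-\w^{t-1}\|$. Also, $\be_{t-1}$ is a difference of two points of $\mathcal A$. By (\ref{eq:grad}) and Assumption \ref{as:smooth}, the map $\w\mapsto\Lambda J(\w)^*\be_{t-1}$ is therefore $2L$-Lipschitz for every outcome. So the time average of the last display is at most $4\alpha x\sigma_a+2\alpha xy$ in absolute value. Now (\ref{eq:a1}) yields
\[
y^2\lesssim\Delta/(\gamma T)+y\,(u+R_0/\sqrt T)+\alpha(y+s)^2 .
\]
For small $\alpha$, Young's inequality gives $y^2\lesssim\mathcal E+R_0^2/T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Define the moving average $(\mathcal FX)_t=\sum_{j<t}\beta(1-\beta)^{t-1-j}X_j$. Its weights sum to at most one over either index, so $\rms{\mathcal FX}\le\rms X$. If $X$ is a martingale difference sequence, orthogonality gives $\rms{\mathcal FX}\le\sqrt\beta\rms X$. Put
\[
\nu=\min\{\beta,\alpha^{2/3}\},\qquad r=u+\alpha g+\sqrt\beta\sigma_a+\sqrt\nu\sigma_g+R_0/\sqrt{\beta T}.
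\]
Let $Y_t=\G_t+\bb_t$ and $y=\rms Y$. Then $|g-y|\lesssim r$ and $x\le y+\sigma_g$.

\emph{Step 1: auxiliary anchors.} Let $\B^0=\M_0$ and $\B^{t+1}=(1-\beta)\B^t+\beta\M_t$. These lie in $\mathcal A$, and
\[
\A^t-\B^t=(1-\beta)^t(\A^0-\M_0)+\mathcal F(\bd+\be)_t .
\]
Hence $L\rms{\A-\B}\lesssim r$. Put $P_t=\nabla_\A Q(\w^t;\B^t)$ and $p=\rms P$. It follows that
\begin{equation}\label{eq:m0}
p\le L_2D+O(r),\qquad\rms{\nabla_\w\Psi(\w^t;\B^t)-Y_t}\lesssim r .
\end{equation}
The velocity $V_t=(\B^{t+1}-\B^t)/\gamma=\beta(\M_t-\B^t)/\gamma$ satisfies $V_0=0$ and
\[
V_{t+1}=(1-\beta)V_t+\beta(\M_{t+1}-\M_t)/\gamma .
\]
So $V$ is the moving average of $(\M_{t+1}-\M_t)/\gamma$, and $\rms V\le x$.

\emph{Step 2: energy balance.} By (\ref{eq:grad}), $\nabla_\A\Psi(\w^t;\B^t)=P_t-V_t/\rho$. Sum (\ref{eq:descent}) along $(\w^t,\B^t)$, take expectations and divide by $\gamma T$. The term linear in $\bx_t$ vanishes, and (\ref{eq:m0}) gives
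\[
y^2\le\ip PV-\rms V^2/\rho+\Delta/(\gamma T)+4\alpha x^2+O(ry).
\]
Let $\vartheta=\min\{1/2,1/(1+\rho)\}$. Adding $\rms{V-\rho\vartheta P}^2/\rho\ge0$ to the right side gives
\begin{equation}\label{eq:m1}
y^2\le(1-2\vartheta)\ip PV+\rho\vartheta^2p^2+\Delta/(\gamma T)+4\alpha x^2+O(ry).
\end{equation}

\emph{Step 3: the work done by calibration.} Write
\[
\M_{t+1}-\M_t=-\gamma J_tY_t-\gamma J_t\bx_t+Z_t,
\]
where $Z_t$ is the Taylor remainder. The first term contributes at most $py$ to $\ip PV$. By Assumption \ref{as:cal}, $|\langle P_t,Z_j\rangle|\le\frac L2\|\w^{j+1}-\w^j\|^2$ for all $t,j$ and every outcome. So the third term contributes at most $\alpha x^2/2$.

For the second term, let $X=\mathcal F(J\bx)$, so that $\rms X\le\sqrt\beta\sigma_g$. If $\beta\le\alpha^{2/3}$, then $|\ip PX|\le p\sqrt\nu\sigma_g$. Otherwise put $s_t=\E\langle P_t,X_t\rangle$. Since $P_t$ is known at the start of round $t$,
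\[
s_0=0,\qquad s_{t+1}=(1-\beta)s_t+\E\langle P_{t+1}-P_t,X_{t+1}\rangle .
\]
We have $\|P_{t+1}-P_t\|\le L(\|\w^{t+1}-\w^t\|+\gamma\|V_t\|)$. Unrolling the recursion and applying the Cauchy--Schwarz inequality gives
\[
|\ip PX|\le\beta^{-1}\cdot2\alpha x\cdot\sqrt\beta\sigma_g\le2\nu\sigma_g(y+\sigma_g).
\]
In both cases,
\begin{equation}\label{eq:m2}
\ip PV\le py+pr+\alpha x^2/2+O(ry+r^2).
\end{equation}

\emph{Step 4: solving the inequality.} On each branch of (\ref{eq:kappa}), substitution shows that $\kappa^2=(1-2\vartheta)\kappa+\rho\vartheta^2$. In particular $0\le1-2\vartheta\le\kappa\le1$. Suppose that $y>\kappa p$. Then $(1-2\vartheta)pr\le yr$, and
\[
y^2-(1-2\vartheta)py-\rho\vartheta^2p^2=(y-\kappa p)\big(y+(\kappa-1+2\vartheta)p\big)\ge(y-\kappa p)y .
\]
So (\ref{eq:m1}) and (\ref{eq:m2}) give $(y-\kappa p)y\lesssim ry+S^2$, where $S^2=r^2+\Delta/(\gamma T)+\alpha x^2$. If $y\ge S$, division by $y$ gives $y-\kappa p\lesssim S$. The same bound is trivial if $y<S$ or $y\le\kappa p$.

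Finally, use (\ref{eq:m0}), $|g-y|\lesssim r$ and $x\lesssim g+u+\sigma_g$ to obtain
\[
g\le\kappa L_2D+O(\sqrt\alpha\,g+\sqrt{\mathcal E'}).
\]
For small $\alpha$, moving the term in $g$ to the left proves the theorem.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:plus} and Corollaries \ref{cor:rate} and \ref{cor:sep}}\label{app:plus}
\begin{proof}[Proof of Theorem \ref{thm:plus}]
In the rescaled inner product, the correction in (\ref{eq:plus}) is $\nabla_\A Q/\Lambda$, and $\beta=\gamma\Lambda$. By (\ref{eq:grad}) and Lemma \ref{lem:round},
\[
\A^{t+1}-\A^t=-\gamma\big(\nabla_\A\Psi(\w^t;\A^t)-\Lambda\bd_t-\Lambda\be_t\big).
\]
Let $Y_t$ be the full gradient of $\Psi$ at $(\w^t,\A^t)$, and let $y=\rms Y\ge g$. The pair moves by $-\gamma(Y_t+\bb_t'+\bx_t')$, where $\bb'=(\bb,-\Lambda\bd)$ and $\bx'=(\bx,-\Lambda\be)$. Here $\rms{\bb'}\lesssim u+\alpha y$, while $\bx'$ is conditionally centered and $\rms{\bx'}^2\le\sigma_g^2+\sigma_a^2$. Summing (\ref{eq:descent}) gives
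\[
y^2\le\Delta/(\gamma T)+y\rms{\bb'}+2\alpha\big(y+\rms{\bb'}+\rms{\bx'}\big)^2 .
\]
For small $\alpha$ this implies $y^2\lesssim\mathcal E$.
\end{proof}

We now return to the original anchor norm.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $\bar\sigma^2=\sigma_g^2+\sigma_a^2$ and $\bar\zeta=\zeta+\sigma/\sqrt\tau$. Take
\[
\gamma=\eta\tau=\frac{c_2}L\min\{1,\ \epsilon/\bar\sigma^2,\ \sqrt\epsilon/\bar\zeta\},\qquad T\ge\frac{\Delta}{c_2\gamma\epsilon}.
\]
Then $R_0=0$ and $\mathcal E\le3c_2\epsilon$. In Theorem \ref{thm:main} we have $\beta\le\alpha$, so $\mathcal E'\le2\mathcal E$, and (\ref{eq:floor}) is at most $\epsilon/8$. A small absolute $c_2$ gives all three claims. With a server step, keep this value of $\eta\tau$ and take $\gamma=(c_2/L)\min\{1,\epsilon/\bar\sigma^2\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Fix a round and let $\delta_y=1-p_y(\mathbf a_y)$. A cross-entropy term with feature $\mathbf h$ and label $y$ has derivative
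\[
-\sum_{c\ne y}p_c(\mathbf h)(\mathbf v_y-\mathbf v_c)^\top\mathbf h\le-m(1-p_y(\mathbf h))
\]
in the classifier direction $\mathbf v$. Summing over samples and anchors gives $\|\G_t\|\ge\frac mC\sum_y\delta_y$. On the other hand, $\|\partial Q/\partial\mathbf a_y\|\le\sqrt2R\delta_y/C$. Hence $D^2\le2R^2g^2/(m^2\min_c\pi_c)$, and (\ref{eq:floor}) gives $\kappa L_2D\le g/4$. For small $c_0$, Theorem \ref{thm:main} then gives $g\le g/2+O(\sqrt{\mathcal E'})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
\begin{proof}
\emph{Step 1: an auxiliary function.} Let $\ell(z)=\log(1+e^{-z})$, and let
\[
v_1=(-1,-1),\qquad v_2=(0,1),\qquad v_3=(4,0).
\]
These vectors have mean $(1,0)$, and the origin is interior to their convex hull. Hence
\[
F_0(\psi,s)=\tfrac13\textstyle\sum_j\ell(\psi^\top v_j)+\ell(\psi_1-\psi_2s)
\]
is coercive in $\psi\in\mathbb R^2$ and has a positive definite Hessian in $\psi$. Its minimizer $\psi^*(s)$ is therefore smooth in $s$. Define
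\[
h(s)=\psi_2^*(s)\,\ell'\big(\psi_1^*(s)-\psi_2^*(s)s\big).
\]
At $s=0$, the equation $\partial_{\psi_2}F_0=0$ reads $\ell'(\psi_2)=\ell'(-\psi_1-\psi_2)$, so $\psi_2^*=-\psi_1^*/2$. Along the line $(z,-z/2)$, the convex function $F_0(\cdot,0)$ has derivative $-1$ at $z=0$. Thus $\psi_1^*>0>\psi_2^*$ and $h(0)>0$. Choose $s_0>0$ such that $|sh'(s)|<h(s)$ on $[0,s_0]$, and set $c_1^2=4s_0h(s_0)$.

\emph{Step 2: the instance.} Put
\[
l=L_2\min\{1,\sqrt{\rho_0}\},\qquad\iota_0=\frac1{2\mu L_2^2\rho_0},\qquad\chi=\frac{\iota_0l^2}{1+2\mu\iota_0l^2}.
\]
Since $2\mu\iota_0l^2\le1$, we have $\chi\le1/(4\mu)$, and $\chi=0$ if $\rho_0=\infty$. So some $s_*\in[0,s_0]$ satisfies $s_*h(s_*)=\chi D_0^2$. Set $S=h(s_*)/D_0$.

For a large $r$, let $E=\operatorname{diag}(r,S)$. One client holds the three samples $Ev_j$ with label $+$, and the other holds $-Ev_j$ with label $-$. Both use full batches. The extractor is $f_\theta(\mathbf x)=R_\theta\mathbf x$, where $\theta\in\mathbb R$ and $R_\theta$ is the rotation by the angle $l\theta/r$. The class means $\pm R_\theta(r,0)$ are $l$-Lipschitz.

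Take $\bp_+=-\bp_-=\phi/2$ and $\mathbf a_+=-\mathbf a_-=a$. Both clients then have the loss
\[
\tfrac13\textstyle\sum_j\big[\ell(\phi^\top R_\theta Ev_j)+\mu\|R_\theta Ev_j-a\|^2\big],
\]
and $Q=\ell(\phi^\top a)$. Their iterates coincide, and a round preserves this symmetric form. A round also commutes with each map
\begin{equation}\label{eq:sym}
(\theta,\phi,a)\mapsto(\theta+z,R_z\phi,R_za).
\end{equation}
It thus suffices to find a state with $\theta=0$ whose successor satisfies
\begin{equation}\label{eq:wave}
\phi^+=R_{\theta^+}\phi,\qquad a^+=R_{\theta^+}a .
\end{equation}
All later states are then images of it under (\ref{eq:sym}) and have the same gradient norms.

\emph{Step 3: equations for the rotation.} At $\theta=0$, write $\phi=E^{-1}\psi$ and $a=(r,0)-S\mathbf s$, with $\mathbf s=(s_1,s_2)$. The sum of the supervised and calibration losses is
\[
F(\psi,\mathbf s)=\tfrac13\textstyle\sum_j\ell(\psi^\top v_j)+\ell\big(\psi_1-\psi_2s_2-\tfrac Sr\psi_1s_1\big).
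\]
Let $K(z_1,z_2)=(-z_2,z_1)$, so that $\partial_\theta R_\theta=(l/r)KR_\theta$. Differentiation gives
\begin{gather}
\omega:=-\partial_\theta\cL=-\frac l{3S}\sum_j\ell'(\psi^\top v_j)\Big(\psi_2v_{j1}-\frac{S^2}{r^2}\psi_1v_{j2}\Big)-2\mu lSs_2,\label{eq:omega}\\
\|\nabla_\A Q\|=|\ell'(\phi^\top a)|\,(\psi_1^2/r^2+\psi_2^2/S^2)^{1/2}.\label{eq:dq}
\end{gather}
With $\eta=\gamma/\tau$, one round yields
\[
\theta^+=\gamma(\omega+o_\gamma),\qquad\phi^+=\phi-2\gamma(E\nabla_\psi F+o_\gamma),\qquad a^+=a+\beta(S\mathbf s+o_\gamma).
\]
Here $\iota=\gamma/\beta$, and for fixed $r$ each $o_\gamma$ denotes a smooth function of $(\psi,\mathbf s,\gamma,\iota)$ that vanishes at $\gamma=0$. Divide the two equations in (\ref{eq:wave}) by $\gamma$ and $\beta$, and use $E^{-1}KE^{-1}=K/(rS)$. They become
\begin{equation}\label{eq:system}
\nabla_\psi F=-\frac{l\omega}{2r^2S}K\psi+o_\gamma,\qquad
S\mathbf s=\iota l\omega\Big((0,1)-\frac SrK\mathbf s\Big)+o_\gamma .
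\end{equation}

\emph{Step 4: solving the equations.} At $\gamma=0$ and $\iota=\iota_0$, system (\ref{eq:system}) extends smoothly to $1/r=0$. There its first equation says $\psi=\psi^*(s_2)$. Using $\partial_{\psi_1}F_0=0$ in (\ref{eq:omega}) gives
\[
\omega=l\big(h(s_2)/S-2\mu Ss_2\big).
\]
The second equation then reduces to $s_1=0$ and $s_2-\chi h(s_2)/S^2=0$. Since $\chi/S^2=s_*/h(s_*)$, the value $s_2=s_*$ is a root, with derivative $1-s_*h'(s_*)/h(s_*)>0$. The Hessian in $\psi$ is invertible, so the Jacobian of the whole system in $(\psi,\mathbf s)$ is invertible. At this solution (\ref{eq:dq}) equals $h(s_*)/S=D_0$, and
\[
\omega=lD_0(1-2\mu\chi)=\frac{lD_0}{1+2\mu\iota_0l^2}=\kappa(\rho_0)L_2D_0 .
\]

By the implicit function theorem in $1/r$, we can fix a finite $r$ with a solution whose Jacobian is invertible and at which $\omega$ and (\ref{eq:dq}) are within relative error $\delta/2$ of these values. Apply the theorem again, now in $(\gamma,\iota)$. It gives solutions of (\ref{eq:system}) within relative error $\delta$ for all $(\gamma,\iota)$ near $(0,\iota_0)$. Since $\iota=1/(2\mu L_2^2\rho)$ and $\partial_\theta\Psi=\partial_\theta\cL$, this proves (a).

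These runs keep the classifier and the anchors in fixed balls. All losses are smooth and periodic in $\theta$. So the assumptions hold on such balls, with $\theta$ unrestricted and with constants independent of $\gamma$ and $\beta$.

\emph{Step 5: part (b).} The loss depends on the classifier only through $\bp_+-\bp_-$. By (\ref{eq:sym}) we may take $\theta=0$, and $\A=\M(\theta)$ means $\mathbf s=0$. The function $F(\cdot,0)=F_0(\cdot,0)$ is strictly convex and coercive. Its gradient is therefore bounded away from zero outside any neighborhood of $\psi^*(0)$. At $\psi^*(0)$ we have $\sum_j\ell'(\psi^\top v_j)v_{j2}=0$, so (\ref{eq:omega}) gives $\omega=lh(0)/S>0$. By continuity, $|\omega|$ is bounded away from zero on a neighborhood of $\psi^*(0)$. This proves (b).
\end{proof}

\end{document}
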